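# When can a convex surrogate be both calibrated and guess-averse?

Claude

*Autonomous unpublished manuscript*

**Abstract** A surrogate for cost-sensitive classification should lead to Bayes decisions (calibration) and should prefer any correct decision to a guess (guess-aversion). The difficulty of getting both from a convex loss was one motivation for soft-max boosting. We study this question for finitely many labels and costs that vanish exactly on the diagonal. For argmax decisions and every such cost matrix, we compute the infimum, over convex guess-averse losses, of the worst excess risk left by minimizing the surrogate. It equals the largest regret caused by being confined to labels of positive probability. A related formula holds for structured outputs when the cost is affine in the output code. We then allow any score dimension and any decoder whose ties lie on region boundaries, and ask for calibration together with consistency on separable data. Outside a null set of cost matrices, a convex surrogate with these two properties exists if and only if a label of probability zero is never optimal. The non-convex soft-max risk has them for every cost.

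## 1 Introduction

Two things are expected from the loss minimized by a booster. If the base learner is rich, minimizing the loss should give the Bayes decision. If some combination of base hypotheses separates the data, minimizing the loss should find such a combination. The first property is calibration, and the second is realizable consistency [13]. Beijbom et al. [2] advocated a third property for cost-sensitive boosting, guess-aversion. With two labels, the usual convex losses have all three.

With more labels and general costs, Geist [10] pointed out the tension between calibration and guess-aversion. He gave up convexity and minimized the expected cost of a soft-max decision rule. It remained open whether a better convex loss would have been enough.

We show that the answer depends on whether it can pay to predict a label known to be wrong. Under the squared cost on $\{1,2,3\}$, for example, one should predict 2 when the truth is equally likely to be 1 or 3. Our results concern finite-valued nonnegative losses, and costs that are zero on the diagonal and positive elsewhere.

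- For a convex surrogate, realizable consistency forces the decision rule to be scale invariant and the loss to be guess-averse. The converse holds for calibrated surrogates (Prop. 1).
- If a label of probability zero is never optimal, an explicit convex loss has all three properties, with a linear regret bound (Th. 1).
- For every cost, we compute exactly how close to calibration a convex guess-averse loss can be under argmax decisions. This extends to structured outputs with costs affine in the code (Th. 2).
- Outside a null set of costs, the condition that a label of probability zero is never optimal is also necessary for calibration and realizable consistency. This holds in any score dimension, and for any decoder whose ties lie on region boundaries (Th. 3).

Sec. 2 gives the definitions and discusses earlier work. Sec. 3 constructs two convex losses, and Sec. 4 proves the matching impossibility results. Sec. 5 applies them to common costs, and Sec. 6 lists what remains open.

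## 2 Problem statement

Let $\mathcal Y$ be a set of $K\ge2$ labels. Predicting $z$ when the truth is $y$ costs $c(y,z)$, with $c(y,y)=0$ and $c(y,z)>0$ otherwise. Write $\Delta_F$ for the distributions supported in $F\subset\mathcal Y$. For $p\in\Delta_{\mathcal Y}$, the expected cost and the regret of $z$ are
$$c_p(z)=\sum_y p_y\,c(y,z),\qquad r_p(z)=c_p(z)-\min_j c_p(j).$$
The label $z$ is *optimal* for $p$ if $r_p(z)=0$. One should think of $p$ as the law of the label given the input. Our regret bounds hold for each input and can be integrated over inputs.

A *decoder* is a cover of the score space $\mathbb R^d$ by closed sets $(\Sigma_y)_{y\in\mathcal Y}$. The labels it may predict at $s$ form the set $D(s)=\{y:s\in\Sigma_y\}$. We require the open set $S_y=\{s:D(s)=\{y\}\}$ to be nonempty and dense in $\Sigma_y$, so that ties occur only on boundaries.

The decoder is *conic* if every $\Sigma_y$ is a cone. It is *linear* if
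$$D(s)=\operatorname*{argmax}_y\ \langle\varphi_y,s\rangle,$$
where the code vectors $\varphi_y$ are the distinct vertices of a polytope. We identify a nonempty face of this polytope, including the polytope itself, with its set of labels. Faces are then exactly the sets $D(s)$. The *standard* decoder has $d=K$ and $\varphi_y=e_y$, and every nonempty set of labels is one of its faces.

A *surrogate* is a decoder together with continuous losses $L_y:\mathbb R^d\to[0,\infty)$. It is convex if every $L_y$ is. We write $L_p=\sum_y p_yL_y$ and $L_p^*=\inf L_p$.

### 2.1 Three requirements

Call $z$ *reachable* for $p$ if $\inf_{\Sigma_z}L_p=L_p^*$. In that case, scores of nearly optimal surrogate risk predict $z$. Since $S_z$ is dense in $\Sigma_z$, this does not depend on how ties are broken. The *floor* of the surrogate is
$$\operatorname{fl}(L)=\sup\{r_p(z):\ p\in\Delta_{\mathcal Y},\ z\text{ reachable for }p\}.$$
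The surrogate is **calibrated** if its floor is zero. This is the usual notion [18,20].

It is **guess-averse** if its decoder is conic and $L_y(s)<L_y(0)$ for all $y$ and all $s\in S_y$. For convex losses and the standard decoder, this is the definition of [2]. Indeed, Prop. 1(ii) below shows that $L_y$ then takes the same value at all constant score vectors.

On a sample with labels $y_1,\dots,y_N$ and weights $n_i>0$, a linear class of score functions is a subspace $\Psi\subset(\mathbb R^d)^N$. Say that $\psi\in\Psi$ *separates* if $\psi_i\in S_{y_i}$ for all $i$. The surrogate is **realizable consistent** if, whenever $\Psi$ contains a separating element, every minimizing sequence of $\sum_i n_iL_{y_i}(\psi_i)$ over $\Psi$ eventually separates. This is a finite-sample form of the notion of [13], required of all linear classes. For the standard decoder, separability by a vote corresponds to the minimal weak-learning condition of [16].

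### 2.2 Motivation

For a linear decoder, the soft-max risk of [10] is
$$L_y(s)=\sum_z g_s(z)c(y,z),\qquad g_s(z)\propto e^{\langle\varphi_z,s\rangle}.$$
It satisfies $L_p^*=\min c_p$, and $g_s(z)\ge1/K$ for $z\in D(s)$. Hence $r_p(z)\le K(L_p(s)-L_p^*)$, and it is calibrated. On separable data its infimum is zero, so it is realizable consistent too. These are properties of its minimizers, which may be hard to find. Non-convex losses with both properties are also known for learning to defer [14].

Calibration alone is compatible with convexity for every cost [1,9,12,18]. However, the exponential version of the calibrated loss of [12] is not guess-averse [2], and calibration does not imply realizable consistency [13]. One can sometimes recover the latter by enlarging the class of scores nonlinearly [21]. We keep linear classes, as boosting does.

The closest work is that of Nowak, Rudi and Bach [17]. They show that the structured hinge loss is consistent only for very special costs. They also show that a restricted version of it is consistent when an optimal label always has positive probability. Our criterion has therefore appeared before, as a sufficient condition for one particular loss. We prove that, for almost every cost, it is necessary for all convex surrogates, and we compute what is lost when it fails.

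### 2.3 What guess-aversion means

Call a surrogate *monotone* if $L_y(s+v)\le L_y(s)$ for all $y$, all $s$ and all $v\in\Sigma_y$. Structured hinge losses and conditional random fields are monotone. We also use the restriction of calibration to point masses:

**(V)** For every $y$, each minimizing sequence of $L_y$ eventually lies in $S_y$.

**Proposition 1** *Consider a convex surrogate.*

*(i) If it is realizable consistent, then it is guess-averse. In particular, its decoder is conic.*

*(ii) If it is guess-averse, then it is monotone.*

*(iii) If it is monotone and satisfies (V), then it is realizable consistent.*

*Proof* Let $R_y$ be the closed convex cone of directions along which $L_y$ is nonincreasing from every point. A vector $v$ belongs to $R_y$ if and only if $L_y$ is bounded above on the ray $\mathbb R_+v$ [19, Th. 8.6]. Equivalently, $\langle g,v\rangle\le0$ for every subgradient $g$ of $L_y$. The first description gives $S_y\subset R_y$ for a guess-averse surrogate, and taking closures proves (ii).

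If $v\in\operatorname{int}R_y$, then for any $s$ we have $tv-s\in R_y$ for large $t$. Thus
$$v\in\operatorname{int}R_y\quad\Longrightarrow\quad \lim_{t\to\infty}L_y(tv)=\inf L_y.\tag{1}$$
For a monotone surrogate, the open set $S_y$ lies in $\operatorname{int}R_y$. Scaling up a separating element therefore sends every term of the empirical risk to its infimum. Every minimizing sequence must do the same, and (V) gives (iii).

We now prove (i). A sample of one example with $\Psi=\mathbb R^d$ gives (V), so no $L_y$ is constant. Consider the planar set
$$P=\{(\langle g,v\rangle,\langle g,s\rangle):\ y\in\mathcal Y,\ v\in S_y,\ s\in\mathbb R^d,\ g\in\partial L_y(s)\}.$$
Suppose that $P$ generates $\mathbb R^2$ as a convex cone. Take a tuple $(y_1,v_1,s_1,g_1)$ with $s_1\notin S_{y_1}$. We can add finitely many tuples and choose positive weights so that
$$\sum_i n_i\langle g_i,v_i\rangle=\sum_i n_i\langle g_i,s_i\rangle=0.$$
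Let $\Psi$ be spanned by $(v_i)_i$ and $(s_i)_i$. The first of these separates. The second minimizes the empirical risk over $\Psi$ and does not separate, a contradiction.

So $P$ lies in a closed half-plane: there is $(\alpha,\beta)\ne(0,0)$ with $\langle g,\alpha v+\beta s\rangle\le0$ for all tuples. When $\beta\ne0$, put $k=-\alpha/\beta$. We exclude three cases.

- If $\beta>0$, then $L_y(kv)\ge L_y(s)+\langle g,kv-s\rangle\ge L_y(s)$ for all $s$. A convex function that is bounded above is constant, a contradiction.
- If $\beta<0$, then $L_y$ is nondecreasing along every ray from $kv$, so $kv$ minimizes $L_y$. By closure and (V), $k\Sigma_y\subset S_y$ for all $y$. For $k=0$, this contradicts the disjointness of the sets $S_y$. For $k\neq0$, these disjoint nonempty open sets would cover the connected space $\mathbb R^d$.
- If $\beta=0$ and $\alpha<0$, then $-S_y\subset R_y$, so there is $u\in\operatorname{int}R_y$. By (1) and (V), $tu\in S_y$ for large $t$. Hence $-u\in R_y$ and $0\in\operatorname{int}R_y$, which makes $L_y$ constant.

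Therefore $\beta=0$ and $\alpha>0$, that is, $S_y\subset\operatorname{int}R_y$ for all $y$.

By (1) and (V), the sets $\operatorname{int}R_y$ are pairwise disjoint. For $z\ne y$, the open set $\operatorname{int}R_y$ thus misses $S_z$, and so it misses $\Sigma_z$. It follows that $S_y=\operatorname{int}R_y$ and $\Sigma_y=R_y$, and the decoder is conic.

Finally, $0$ lies in every $\Sigma_z$, so (V) gives $L_y(0)>\inf L_y$. For $v\in S_y$, Eq. (1) and convexity then give $L_y(v)<L_y(0)$. ∎

For calibrated convex surrogates, guess-aversion and realizable consistency are thus the same property.

## 3 Two convex constructions

### 3.1 A loss built on a stochastic decision rule

Define
$$\kappa(c)=\max_z\kappa_z,\qquad \kappa_z=\max_{p\in\Delta_{\mathcal Y\setminus\{z\}}}\ \min_{j\ne z}\ \big(c_p(j)-c_p(z)\big).\tag{2}$$
We have $\kappa(c)<0$ when a label of probability zero is never optimal. We have $\kappa(c)>0$ when such a label is sometimes the only optimal one. Each $\kappa_z$ is the value of a matrix game, so $\kappa(c)$ is computed by $K$ linear programs.

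A *substitute* for $z$ is a distribution $\mu^z\in\Delta_{\mathcal Y\setminus\{z\}}$ such that
$$\sum_j\mu^z_j\,c(y,j)\le c(y,z)\quad\text{for all }y\ne z.\tag{3}$$
A family of substitutes is *irreducible* if the Markov chain that moves from $z$ to $j$ with probability $\mu_j^z$ is irreducible.

If $\kappa(c)<0$, the minimax theorem provides substitutes with strict inequalities in (3). They can be perturbed to have full support in $\mathcal Y\setminus\{z\}$, and the family is then irreducible.

Fix an irreducible family, and let $\pi$ be the stationary law of its chain. For $u\in\mathbb R^K$, set
$$\lambda_j(u)=\frac1K+\sum_z\pi_z\mu^z_j\,(u_j-u_z),\qquad \ell_y(u)=\sum_j c(y,j)\lambda_j(u).$$
By stationarity, $\sum_j\lambda_j(u)=1$. The proposed loss is the value of a linear program in $K$ variables:
$$L_y(s)=\min\big\{\ell_y(u):\ u\ge s,\ \ u_y=s_y,\ \ \lambda_j(u)\ge0\ \text{ for all } j\ne y\big\}.\tag{4}$$
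Let $\hat s$ be the coordinatewise least vector $u\ge s$ with $\lambda(u)\ge0$, whose existence is shown below. The associated stochastic decision rule is $g_s=\lambda(\hat s)$. Least elements of this kind are classical for linear complementarity problems with Z-matrices and hidden Z-matrices [5].

**Theorem 1** *Assume that $c$ has an irreducible family of substitutes, which holds if $\kappa(c)<0$. With the standard decoder, the loss (4) is convex, calibrated, guess-averse and realizable consistent. Moreover $L_p^*=\min c_p$, and for all $p$, $s$ and $z\in D(s)$,*
$$\frac{r_p(z)}K\ \le\ \sum_j g_s(j)\,r_p(j)\ \le\ L_p(s)-L_p^*.\tag{5}$$

*Proof* We use three facts.

- The maps $\lambda$ and $\ell_y$ are unchanged when a constant is added to all coordinates.
- For $z\ne y$, the coefficient of $u_z$ in $\ell_y(u)$ is $\pi_z\big(c(y,z)-\sum_j\mu_j^zc(y,j)\big)$. It is nonnegative by (3).
- The function $\lambda_j$ is nonincreasing in every coordinate other than $j$. So the set $\{\lambda_j\ge0\}$ is closed under coordinatewise minimum.

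Program (4) is feasible: give all coordinates other than $y$ the same large value. Its objective is at least $\ell_y(s)$. Hence $L_y$ is finite, and it is convex because the constraints are jointly linear in $(u,s)$.

The set $\{u\ge s:\lambda(u)\ge0\}$ is closed, is stable under minimum, and contains the constant vector $(\max s)\mathbf 1$. A minimizer of $\sum_j u_j$ over it is its least element $\hat s$, and $\hat s\le(\max s)\mathbf 1$. If $z\in D(s)$, then $\hat s_z=\max\hat s$, so $g_s(z)\ge1/K$. This is the first inequality in (5).

Let $u$ be feasible in (4). Put $t=\hat s_y-s_y\ge0$ and $u'=\min(u+t\mathbf1,\hat s)$. Then $u'\ge s$, and $\lambda_j(u')\ge0$ for $j\ne y$. Since $u'\le\hat s$ and $u'_y=\hat s_y$, we also have $\lambda_y(u')\ge\lambda_y(\hat s)\ge0$. By minimality, $u'=\hat s$.

Thus $u+t\mathbf 1\ge\hat s$, with equality at $y$. By the first two facts, $\ell_y(u)\ge\ell_y(\hat s)$. We have shown that
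$$L_y(s)\ge\sum_j g_s(j)\,c(y,j)\ge0.\tag{6}$$

By irreducibility and the maximum principle, the linear part of $\lambda$ vanishes only on constant vectors. So $\lambda$ maps onto the hyperplane $\{\sum_j\lambda_j=1\}$, and for each $z$ there is $s^z$ with $\lambda(s^z)=e_z$. Taking $u=s^z$ in (4) gives $L_y(s^z)\le c(y,z)$. With (6), this proves $L_p^*=\min c_p$ and the second inequality in (5). Calibration follows.

Finally, let $v\in\Sigma_y$. If $u$ is feasible for $s$, then $u+v_y\mathbf1$ is feasible for $s+v$ and has the same value. So the loss is monotone, and Prop. 1 gives the last two properties. ∎

The loss (4) is a convex upper bound on the expected cost of a stochastic rule, with the same Bayes risk. For the zero-one cost, this rule is the sparsemax [15] of $s/(K-1)$.

Several known losses [6,8,17] are minimized at $s=-c(\cdot,z)$ whenever $z$ is optimal. This does not give calibration under argmax for asymmetric costs. Take $c(y,z)=a_y$ for $z\ne y$, with $a=(1,1,0.1)$ and $p=(0.4,0.4,0.2)$. Labels 1 and 2 are optimal, but the midpoint of their two score vectors predicts label 3.

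### 3.2 A smooth loss for linear decoders

Fix a linear decoder and write $m(p)=\sum_y p_y\varphi_y$. The next loss is a Fenchel–Young loss [4,6], smoothed by a random perturbation as in [3]. Its rapidly growing offsets follow the classical way of realizing a barycentric subdivision convexly [7].

**Proposition 2** *For each face $F$, choose $p^F\in\Delta_F$ with support exactly $F$, and let $M_z=\operatorname{conv}\{m(p^F):F\ni z\}$. There is a convex, guess-averse, realizable consistent loss of class $C^\infty$, with $\beta$-Lipschitz gradient for some $\beta$, such that for all $p$, $s$ and $z\in D(s)$,*
$$\operatorname{dist}\big(m(p),M_z\big)\le\sqrt{2\beta\,\big(L_p(s)-L_p^*\big)}.\tag{7}$$

*Proof* For a nonempty set $A$ of labels, the barycenter of $(\varphi_y)_{y\in A}$ lies in the relative interior of the smallest face containing $A$. It is therefore a convex combination of all the vertices of that face, with positive weights. Let $\theta\in(0,1]$ be a lower bound on these weights, over all $A$, and on all $p_y^F$ with $y\in F$. Set
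$$b_k=(3/\theta^2)^{k-1}-1,\qquad \Phi_0(s)=\max_F\big(\langle m(p^F),s\rangle+b_{|F|}\big).$$
Call $F$ *active* at $s$ if it attains this maximum. Let $\delta_y=\max_j\langle\varphi_j-\varphi_y,s\rangle\ge0$. The active faces are those that maximize
$$W(F)=b_{|F|}-\sum_y p^F_y\delta_y.$$

We claim that an active face $F$ contains every $z$ with $\delta_z<1$. Put $b=b_{|F|}$. A singleton in $D(s)$ has $W=0$, so $W(F)\ge0$, which gives $\delta_y\le b/\theta$ on $F$.

Suppose that $z\notin F$ and $\delta_z<1$. Let $F'$ be the smallest face containing $A=F\cup\{z\}$. The average of $\delta$ over $A$ is at most $(b+1)/\theta$. Since $\delta_y$ is a nonnegative affine function of $\varphi_y$, the choice of $\theta$ gives $\delta_y\le(b+1)/\theta^2$ on $F'$. Hence
$$W(F')\ge b_{|F|+1}-\frac{b+1}{\theta^2}=\frac{2(b+1)}{\theta^2}-1>b\ge W(F),$$
a contradiction. This proves the claim.

Let $U$ have an even, compactly supported $C^\infty$ density, with $|\langle\varphi_j-\varphi_y,U\rangle|<1$ for all $j,y$. Define
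$$\Phi(s)=\mathbb E\,\Phi_0(s+U),\qquad L_y(s)=\Phi(s)-\langle\varphi_y,s\rangle.$$
The function $\Phi$ is convex and $C^\infty$, and its gradient is Lipschitz because $\Phi_0$ is Lipschitz. By Jensen's inequality, $\Phi(s)\ge\Phi_0(s)\ge\langle\varphi_y,s\rangle$, so $L_y\geq 0$.

If $z\in D(s)$, the claim shows that every face active at $s+U$ contains $z$. Thus $\nabla\Phi(s)\in M_z$. We have $\nabla L_p=\nabla\Phi-m(p)$, and smoothness gives $\|\nabla L_p(s)\|^2\le2\beta(L_p(s)-L_p^*)$. This proves (7).

The gradient $\nabla\Phi$ lies in the polytope, so $\langle\nabla L_y,v\rangle\le0$ for $v\in\Sigma_y$, and the loss is monotone. For $z\ne y$, the vertex $\varphi_y$ differs from every $m(p^F)$ with $F\ni z$, so it is not in the compact set $M_z$. Then (7) gives (V), and Prop. 1 applies. ∎

## 4 Analysis

The lower bounds start from a simple observation: for some label distribution, a guess minimizes the surrogate.

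**Lemma 1** *Let $(f_y)_{y\in F}$ be finitely many finite convex functions on $\mathbb R^d$. Assume that for every $v$, some $y\in F$ has $f_y(v)\le f_y(0)$. Then $0$ minimizes $\sum_y p_yf_y$ for some $p\in\Delta_F$.*

*Proof* Pick $g_y\in\partial f_y(0)$. If $0\notin\operatorname{conv}\{g_y\}$, there is $v$ with $\langle g_y,v\rangle>0$ for all $y$. Then $f_y(v)>f_y(0)$ for all $y$, which is excluded. So $\sum_y p_yg_y=0$ for some $p\in\Delta_F$. ∎

For a convex guess-averse surrogate, the lemma applies to the losses themselves, and $0$ belongs to every $\Sigma_z$. So all labels are reachable for some $p$. Whatever the decoder,
$$\operatorname{fl}(L)\ge\min_{p\in\Delta_{\mathcal Y}}\ \max_{z\in\mathcal Y}\ r_p(z).\tag{8}$$

We will also use the KKM lemma [11]. Let $(A_y)_{y\in F}$ be closed subsets of $\Delta_F$, and suppose that each $p\in\Delta_F$ belongs to some $A_y$ with $p_y>0$. Then these sets have a common point.

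### 4.1 The exact floor for linear decoders

For a linear decoder, define
$$\rho=\max_{F\text{ face}}\ \min_{p\in\Delta_F}\ \max_{z\in F}\ r_p(z).\tag{9}$$
Say that the cost is *affine in the code* if $c(y,z)=a_z(\varphi_y)$ for some affine functions $a_z$. For the standard decoder, every cost is affine in the code.

**Theorem 2** *Fix a linear decoder.*

*(i) Every convex monotone loss has $\operatorname{fl}(L)\ge\rho$. This includes all convex guess-averse losses and all convex realizable consistent losses.*

*(ii) Assume that the cost is affine in the code. For every $\varepsilon>0$, there are a constant $C$ and a convex, $C^\infty$, guess-averse and realizable consistent loss such that, for all $p$, $s$ and $z\in D(s)$,*
$$r_p(z)\le\rho+\varepsilon+C\sqrt{L_p(s)-L_p^*}.$$
*Hence $\rho$ is the infimum of the floors of convex guess-averse losses. One can take $\varepsilon=0$ if every face $F$ carries a distribution with support exactly $F$ for which all labels of $F$ have regret at most $\rho$.*

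*(iii) For the standard decoder,*
$$\rho=\max_{p\in\Delta_{\mathcal Y}}\Big(\min_{z:\,p_z>0}c_p(z)-\min_{z\in\mathcal Y}c_p(z)\Big).\tag{10}$$

*Proof* (i) Let $F=D(n)$ be a face. For $y\in F$, monotonicity shows that $L_y(s+tn)$ decreases to a limit $f_y(s)$ as $t\to\infty$. The functions $f_y$ are finite and convex.

Given $v$, let $y$ maximize $\langle\varphi_y,v\rangle$ over $F$. Then $v+Tn\in\Sigma_y$ for some large $T$. So $L_y(v+Tn+tn)\le L_y(tn)$, and in the limit $f_y(v)\le f_y(0)$. Lemma 1 provides $p\in\Delta_F$ such that, for all $s$,
$$\lim_{t\to\infty}L_p(tn)=\sum_y p_yf_y(0)\le\sum_y p_yf_y(s)\le L_p(s).$$
Since $D(tn)=F$, every label of $F$ is reachable for $p$. This proves (i).

(ii) We can write $r_p(z)=\bar r_z(m(p))$, where $\bar r_z=a_z-\min_j a_j$ is convex and Lipschitz. For each face, perturb a minimizer in (9) to get $p^F$ with support $F$ and $r_{p^F}(z)\le\rho+\varepsilon$ for all $z\in F$. In the case $\varepsilon=0$, use the given distributions. By convexity, $\bar r_z\le\rho+\varepsilon$ on $M_z$. The bound now follows from Prop. 2.

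(iii) We first show, for any cost that is affine in the code, that
$$\min_{z\in F}r_p(z)\le\rho\quad\text{for every face }F\text{ and every }p\in\Delta_F.\tag{11}$$
We use induction on $|F|$. Let $q$ attain the minimum in (9) for $F$. If $m(p)=m(q)$, which covers singletons, there is nothing to prove.

Otherwise, extend the segment from $m(q)$ through $m(p)$ to its last point $m'$ in the face. This point lies in a smaller face. By induction, some label $z$ of that face has $\bar r_z(m')\le\rho$. We also have $\bar r_z(m(q))\le\rho$, and convexity gives (11).

Let $\rho'$ be the right-hand side of (10). Taking for $F$ the support of $p$ in (11) gives $\rho'\le\rho$. Conversely, for each $F$, the sets $\{p\in\Delta_F:r_p(z)\le\rho'\}$ with $z\in F$ satisfy the hypothesis of the KKM lemma. A common point of these sets shows that $\rho\le\rho'$. ∎

Gradient descent actually meets the obstruction in (10). Consider a single input and a convex monotone loss with the standard decoder. Subgradients of $L_y$ sum to zero and are nonnegative outside coordinate $y$. Starting from $s=0$, the scores therefore keep summing to zero, and labels of probability zero keep nonpositive scores. Whatever the step sizes, no nonzero iterate predicts such a label.

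### 4.2 Arbitrary decoders

One may hope to do better with another code, more scores, or a nonlinear decoder. For almost every cost, none of these restores calibration. Call $c$ *regular* if no distribution with a zero coordinate makes all $K$ labels optimal.

**Theorem 3**

*(i) If $\kappa(c)<0$, there is a convex $C^\infty$ surrogate, with the standard decoder, that is calibrated, guess-averse and realizable consistent.*

*(ii) If $\kappa(c)>0$ and $c$ is regular, no calibrated convex surrogate is guess-averse or realizable consistent, whatever its dimension and its decoder. For the standard decoder, regularity is not needed.*

*(iii) The costs with $\kappa(c)=0$, and those that are not regular, form a Lebesgue-null subset of $(0,\infty)^{K(K-1)}$.*

*Proof* (i) Optimal labels have positive probability, so $\rho=0$ by (10). For each $F$, a minimizer in (9) makes all labels of $F$ optimal, and so it has support exactly $F$. Apply Th. 2(ii) with $\varepsilon=0$.

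(ii) Since $\kappa(c)>0$, there are a label $z$ and a distribution $q$ with $q_z=0$ for which $z$ is the only optimal label. For the standard decoder, (10) gives $\rho>0$, and Th. 2(i) concludes.

For a general decoder, suppose that a calibrated convex surrogate is guess-averse or realizable consistent. By Prop. 1, it is guess-averse and monotone, and its decoder is conic. We will find a score vector at which exactly the labels other than $z$ tie.

*Step 1: a simplex of label distributions.* By (8), some $p^0$ makes all labels optimal. By regularity, it has full support.

Consider the linear map that sends $h$, with $\sum_y h_y=0$, to the vector $\big(\sum_y h_yc(y,j)\big)_j$ modulo constant vectors. This map is injective. Otherwise, moving $p^0$ along a kernel vector up to the boundary of the simplex would contradict regularity. Both spaces have dimension $K-1$, so the map is bijective.

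Put $F=\mathcal Y\setminus\{z\}$. For small $\eta>0$, there is thus an affine map $\omega\mapsto p(\omega)$, from $\Delta_F$ into the relative interior of $\Delta_{\mathcal Y}$, such that $c_{p(\omega)}(y)+\eta\omega_y$ does not depend on $y$. In particular, $y$ is not optimal for $p(\omega)$ when $\omega_y=0$. This always includes $y=z$.

*Step 2: a continuous choice of near-minimizers.* The functions $p\mapsto\inf_{\Sigma_y}L_p$ and $p\mapsto L_p^*$ are finite and concave, hence continuous on the relative interior of the simplex. By calibration and compactness, there is $\varepsilon>0$ such that
$$\inf_{\Sigma_y}L_{p(\omega)}\ge L^*_{p(\omega)}+2\varepsilon\quad\text{whenever }\omega_y=0.\tag{12}$$
For $\delta>0$, let $\sigma(\omega)$ be the minimizer of $L_{p(\omega)}(s)+\delta\|s\|^2$. It is unique and bounded in $\omega$, so it is continuous in $\omega$.

As $\delta$ decreases to 0, the minimum value decreases to $L_{p(\omega)}^*$. The convergence is uniform by Dini's theorem. Fix $\delta$ so that $L_{p(\omega)}(\sigma(\omega))\le L^*_{p(\omega)}+\varepsilon$ for all $\omega$. By (12), the nonempty set $D(\sigma(\omega))$ is contained in the support of $\omega$.

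*Step 3: the contradiction.* The KKM lemma applies to the closed sets $\sigma^{-1}(\Sigma_y)$, $y\in F$. It gives a vector $v=\sigma(\omega)$ with $D(v)=F$.

Since $q\in\Delta_F$, monotonicity gives $L_q(s+tv)\le L_q(s)$ for all $s$ and all $t\ge0$. Since $\Sigma_z$ is a closed cone that does not contain $v$, we have $s+tv\notin\Sigma_z$ for large $t$. Hence
$$\min_{y\ne z}\ \inf_{\Sigma_y}L_q=L_q^*.$$
A label other than $z$ is reachable for $q$, which contradicts calibration.

(iii) Adding $t$ to all the entries $c(y,z)$ with $y\ne z$, for a fixed $z$, lowers $\kappa_z$ by exactly $t$. By Fubini's theorem, $\{\kappa_z=0\}$ is null.

If $c$ is not regular, then for some $z$ the square system
$$\sum_{y\ne z}p_y\,c(y,j)=w\qquad(j\in\mathcal Y)$$
has a nonzero solution $(p,w)$. Its determinant is a polynomial in the costs. This polynomial is not identically zero, because the system has only the zero solution for the zero-one cost. ∎

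The theorem requires separability and prediction to be defined by the same decoder. One can escape it by fitting logistic scores and predicting with the plug-in Bayes rule. That method is calibrated, and it fits data that are separable under argmax. In general, however, its prediction is no longer a vote of the base hypotheses.

## 5 Examples

### 5.1 The loss of Lee, Lin and Wahba

This loss [12] is $L_y(s)=\sum_z c(y,z)f(s_z)$, on scores that sum to zero. It is noted in [10] that its guess-aversion was open for convex functions $f$ other than the exponential. For $K\ge3$ and convex $f\ge0$, it is never guess-averse.

This is clear if $f$ is constant. Otherwise, $f$ is unbounded at one end of the line. Take $v$ with $v_y=2$, two other coordinates equal to $1$ and $-3$, and the rest zero. Then $v\in S_y$, while $L_y(tv)\to\infty$.

### 5.2 Weighted and hierarchical costs

If $c(y,z)=a_y$ for $z\ne y$, an optimal label maximizes $p_za_z$. So $\kappa(c)<0$.

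The same holds when $c$ is an ultrametric, such as the height of the lowest common ancestor in a taxonomy. Indeed, let $p_z=0$, and let $j$ be a label of the support that is closest to $z$. For every $y$ in the support,
$$c(y,j)\le\max\big(c(y,z),c(z,j)\big)=c(y,z),$$
and the inequality is strict for $y=j$. So $z$ is not optimal, and Th. 1 applies to both families.

### 5.3 Ordinal costs

Let $c(y,z)=|y-z|^a$ on $\{1,\dots,K\}$, with $a>0$ and $K\ge3$. A convex, calibrated and realizable consistent surrogate exists if and only if $a\le1$.

- For $a<1$, the function $c_p$ is strictly concave between consecutive points of the support, and it increases away from the support's range. So $\kappa(c)<0$.
- For $a=1$, the uniform distributions on the neighbours of each label form an irreducible family of substitutes.
- For $a>1$, the function $c_p$ is strictly convex, so three labels are never optimal together. Eq. (8) gives a positive floor for every decoder.

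For $a=2$ and odd $K$, the infimum of the floors over all decoders is exactly $(K-1)^2/4$. To see this, let $\bar y$ be the mean of $p$, so that
$$r_p(z)=(z-\bar y)^2-\operatorname{dist}(\bar y,\mathbb Z)^2.$$
One of the two extreme labels always has regret at least $(K-1)^2/4$, and (8) gives the lower bound. Some label of the support lies within $(K-1)/2$ of $\bar y$, and (10) gives the upper bound. Always predicting the middle label has the same worst-case regret.

### 5.4 Random costs

Draw the off-diagonal costs independently and uniformly in $(0,1)$. Given three labels $a,b,z$, the event
$$c(a,z),\,c(b,z)<\tfrac14,\qquad c(a,b),\,c(b,a)>\tfrac12$$
has probability $1/64$. On this event, neither $a$ nor $b$ is optimal for the uniform law on $\{a,b\}$. The optimal label is almost surely unique, so $\kappa(c)>0$.

Disjoint triples give independent events. So Th. 3(ii) rules out every calibrated, realizable consistent convex surrogate with probability at least $1-(63/64)^{\lfloor K/3\rfloor}$.

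### 5.5 Structured outputs

Take the Hamming cost on $\{0,1\}^n$, with the code $\varphi_y=y$. Faces are subcubes, and the uniform law on a subcube makes all its labels optimal. So $\rho=0$ and this floor is attained, as expected from bitwise classification. Yet $\kappa(c)>0$ for $n\ge3$, as the uniform law on three unit vectors shows. Regularity therefore cannot be dropped from Th. 3(ii).

Now take sequences of even length $n$ over $A\ge3$ tags, with the normalized Hamming cost. Let the code record the pair of tags at each two consecutive positions, so that the decoder is the Viterbi algorithm. The cost is affine in this code.

The sequences in which every consecutive pair contains exactly one tag 0 form a face $F$. Under the uniform law on $F$, each position carries tag 0 with probability $1/2$, and each other tag with probability $1/(2(A-1))$. The all-zero sequence is optimal, and every sequence of $F$ has regret
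$$\frac12\Big(\frac12-\frac1{2(A-1)}\Big)=\frac{A-2}{4(A-1)}.$$
By (11) and Th. 2(i), every convex monotone loss has at least this floor under Viterbi decoding.

## 6 Conclusion

For almost every cost matrix, a convex surrogate can be both calibrated and consistent on separable data exactly when a label of probability zero is never optimal. For argmax decisions and every cost matrix, Eq. (10) gives the infimum of the achievable floors. The soft-max risk is subject to neither restriction. This gives a precise reason for leaving convexity, although it says nothing about the ability of gradient descent to minimize that risk.

Three questions remain. First, when $\rho=0$ and $\kappa(c)=0$, Th. 2 makes the floor arbitrarily small, but we have not determined whether zero is always attained. Th. 1 attains it when there is an irreducible family of substitutes. Second, the loss of Prop. 2 has one term per face and exponentially large offsets, whereas (4) is a small linear program. An efficient loss that approaches a positive floor would be useful. Third, for a general cost, we do not know the best floor when the decoder may also be chosen.
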